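# Hierarchical SSOR with logarithmic condition number, and a lower bound for all local factorizations

Claude

*Autonomous unpublished manuscript*

## Abstract

For the constant coefficient Dirichlet model problem on an $n^d$ grid, $d\ge2$, we construct a variant of hierarchical SSOR (HSSOR) whose line solves use different shifts on different grid planes. For fixed $d$, it stores no factor, costs $O(n^d)$ operations per application, and has condition number $O(\log n)$ uniformly in the anisotropy.

For the isotropic problem we prove two lower bounds. First, the order $\log n$ is optimal among plane factorizations whose pivots are rational functions, of bounded degree, of the one-dimensional difference matrices. Second, if a real nonsingular square matrix $F$ couples only grid points at distance at most $r$, then the preconditioner $F^TF$ gives a condition number of at least $c_d\log^2(n/r)$, whatever the entries and the ordering. Hence no incomplete Cholesky factorization with fill of range $o(n)$ is mesh independent, and none with a bounded level of fill attains the order of the hierarchical method.

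**Keywords:** Fourier analysis, hierarchical SSOR, nested factorization, incomplete Cholesky factorization, condition number, lower bounds

**AMS classification:** 65F08, 65F10, 65N22, 41A20

## 1 Introduction

A finite difference approximation of an elliptic equation on a grid with $N=n^d$ points and mesh size $h=1/(n+1)$ leads to a symmetric positive definite system
$$Ax=b .$$
With a symmetric positive definite preconditioner $B$, the conjugate gradient method gains a fixed number of digits in $O(\sqrt{\operatorname{cond}(B^{-1}A)})$ steps. We consider preconditioners that are applied by one forward and one backward sweep through the grid, and ask how small this condition number can be.

The classical answers can be read off from Fourier analysis [5, 6]. ILU(0) gives the order $h^{-2}$, while suitably relaxed SSOR and modified incomplete factorizations give $h^{-1}$ [3, 9]. Analytic and filtering block factorizations [7, 17] go further, with the order $h^{-2/3}$ in [17]. Rational pivots of higher degree are studied in [4]. Mesh independent rates can be obtained from a cycle of about $\log n$ different sweeps, as in ADI [18] and frequency filtering [20], at a cost of order $N\log N$. One may also keep a sparsity pattern and optimize its entries. This was studied numerically by Greenbaum and Rodrigue [8], and is the aim of learned factorizations [11]. We know of no earlier proof that such an optimization cannot make the condition number of an incomplete Cholesky factorization bounded.

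Kumar [12] analysed hierarchical SSOR, a form of the nested factorization of Appleyard and Cheshire [2]. It sweeps over planes, treats each plane by line solves, and stores no factor. His experiments favour it over ILU(0), but his Fourier estimate has the same order $h^{-2}$. This leaves open whether the hierarchical structure has an advantage that no tuning of an incomplete factorization can remove. We show that it has.

1. We change the plane pivot of HSSOR so that the geometric shifts familiar from ADI are spread over the planes of a *single* sweep. For constant coefficients, the condition number becomes $O(\log n)$ at $O(N)$ cost per application. With $m$ shifts per plane it is $O(1+(\log n)/m)$ (Theorem 1).
2. For the isotropic problem, this trade-off is optimal among pivots that are diagonal in the Fourier basis and rational of degree $m$ (Theorem 2).
3. For the isotropic problem, every real square factor of range $r$ gives a condition number of at least $c_d\log^2(n/r)$ (Theorem 3). The factor need not be triangular or translation invariant, and no sign or row sum condition is imposed.

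Section 2 defines the model problem and the preconditioners. Section 3 contains the Fourier analysis. Section 4 treats local factors, to which Fourier analysis does not apply. Section 5 compares the two classes, and Section 6 concludes.

## 2 Model problem and the preconditioner

Consider
$$-(l_1u_{x_1x_1}+\dots+l_du_{x_dx_d})=f$$
on the unit cube, with constants $l_i>0$, homogeneous Dirichlet conditions and $d\ge2$. Let $\Omega=\{1,\dots,n\}^d$ with $n\ge2$. Let $K$ be the $n\times n$ matrix $\operatorname{trid}(-1,2,-1)$, and let $K_i$ denote $K$ acting in direction $i$. Second order differences, scaled by $h^2$, give
$$A=l_1K_1+\dots+l_dK_d .$$
We label the axes and scale the equation so that $l_d=\max_i l_i=1$. The problem is *isotropic* if all $l_i=1$.

**Notation.** We write $d'=d-1$ and $\operatorname{cond}(B^{-1}A)=\lambda_{\max}(B^{-1}A)/\lambda_{\min}(B^{-1}A)$. The letters $C$ and $c$ denote positive constants depending only on $d$, unless stated otherwise. Plane $j$ consists of the grid points with last coordinate $j$. For $i<d$, the matrix $H_i$ is $l_iK_i$ acting on one plane. Its eigenvalues lie in $(0,4)$.

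The strictly lower block part $L$ of $A$, with respect to the planes, has the blocks $-I$ on its first subdiagonal.

**Definition 1.** Let $P=\operatorname{diag}(P_1,\dots,P_n)$ have symmetric positive definite blocks, called pivots. The associated *plane factorization* is
$$B=(P+L)P^{-1}(P+L^T).$$

The system $By=b$ is solved by the two sweeps
$$z_j=P_j^{-1}(b_j+z_{j-1}),\qquad y_j=z_j+P_j^{-1}y_{j+1},\qquad z_0=y_{n+1}=0 .$$
Only the action of $P_j^{-1}$ is needed. In HSSOR this action is an SSOR sweep over the lines of the plane. We replace it by a combination of shifted line solves. For $\ell>0$ put
$$\rho_\ell(x)=\frac{\ell x}{1+\ell^2x},\qquad\text{so that}\qquad \rho_\ell(H_i)=\ell^{-1}\big(I-(I+\ell^2H_i)^{-1}\big).$$

**Definition 2.** Let $\bar k=\lceil\log_2n\rceil$, let $1\le p\le\bar k+1$ be an integer, and let $\eta=1/(12d')$. Put
$$
\varphi_j=\eta\,\rho_{\sqrt p}\quad(j\text{ odd}),\qquad
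\varphi_j=\eta\sqrt p\sum_{\substack{0\le k\le\bar k\\ k\equiv j/2\ (\mathrm{mod}\ p)}}\rho_{2^kp}\quad(j\text{ even}).
$$
*Graded HSSOR* with period $p$ is the plane factorization with
$$P_j^{-1}=\frac{j}{j+1}\Big(I-\sum_{i<d}\varphi_j(H_i)\Big).$$

Positive definiteness is checked in Section 3. Each plane uses at most $m=\lceil(\bar k+1)/p\rceil$ shifts in each direction, so an application costs $O(mdN)$ operations. All parallel lines of a plane share the same tridiagonal matrices, whose factors can be generated when the sweep reaches that plane.

For $p=\bar k+1$ we have $m=1$. In three dimensions this means four tridiagonal solves through each unknown, the same number as for HSSOR.

**Definition 3.** A matrix $F$ indexed by $\Omega\times\Omega$ has *range at most $r$* if $F_{xy}=0$ whenever $|x-y|>r$. Here $r\ge1$ is an integer, and $|\cdot|$ on lattice points is the maximum norm.

## 3 Fourier analysis of graded HSSOR

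The matrices $H_1,\dots,H_{d'}$ share an orthonormal basis of sine vectors. Suppose that the pivots are diagonal in this basis. Fix a basis vector, let $x_i$ be its eigenvalue for $H_i$ and $\tau_j>0$ its eigenvalue for $P_j$, and put $\lambda=\sum_{i<d}x_i$. The quadratic forms of $A$ and $B$ are then orthogonal sums, over the basis vectors, of
$$
a(u)=\sum_{j=0}^n(u_{j+1}-u_j)^2+\lambda\|u\|^2,\qquad
b(u)=\sum_{j=1}^n\tau_j\big(u_j-\tau_j^{-1}u_{j+1}\big)^2, \tag{1}
$$
where $u\in\mathbb R^n$ and $u_0=u_{n+1}=0$. This reduction is exact for the Dirichlet problem.

### 3.1 The upper bound

**Lemma 1.** Let $\sigma=\sum_{k=0}^{\bar k}\rho_{2^kp}$ and $0<x\le4$. Then:

1. $\sigma(x)\le\min\{2/p,\,4\sqrt x\}$.
2. $\sigma(x)\ge\frac25\sqrt x$ if $n^{-2}<x\le p^{-2}$.
3. $\rho_{\sqrt p}(x)\ge\frac13\sqrt{x/p}$ if $x>p^{-2}$.

*Proof.* Part 1 follows from $\rho_\ell(x)\le\min\{\ell x,1/\ell\}$ by summing geometric series. In part 2, some $k\le\bar k$ has $t=2^kp\sqrt x\in[1,2]$, and its term equals $\sqrt x\,t/(1+t^2)\ge\frac25\sqrt x$. For part 3,
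$$\rho_{\sqrt p}(x)=\frac{\sqrt{x/p}}{(p\sqrt x)^{-1}+\sqrt x},$$
and the denominator is at most $3$. ∎

For graded HSSOR we have $\tau_j^{-1}=\frac j{j+1}(1-w_j)$, where $w_j=\sum_{i<d}\varphi_j(x_i)\ge0$. Since $\rho_\ell(x)\le\min\{1/\ell,\sqrt x/2\}$,
$$w_j\le\min\{\eta d'/\sqrt p,\ \tfrac12\eta\sqrt{d'\lambda}\}\qquad(j\text{ odd}). \tag{2}$$
Among any $2p$ consecutive indices, the sum of $w_j$ over the even ones equals
$$s=\eta\sqrt p\sum_{i<d}\sigma(x_i)\le\min\{2\eta d'/\sqrt p,\ 4\eta\sqrt{p\,d'\lambda}\}. \tag{3}$$
Thus $w_j\le1/6$ and $1\le\tau_j\le12/5$. In particular, the pivots are positive definite.

**Lemma 2.** We have $\sum_{j=1}^nw_j^2u_{j+1}^2\le a(u)/8$.

*Proof.* By (2), the odd indices contribute at most $\frac14\eta^2d'\lambda\|u\|^2$. Extend $u$ by zero and split the positive integers into intervals $I$ of length $2p$. Comparing one value with each of the others and averaging gives
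$$\max_{j\in I}u_{j+1}^2\le\frac1p\sum_{j\in I}u_{j+1}^2+4p\sum_{j\in I}(u_{j+1}-u_j)^2 .$$
The even indices in $I$ contribute at most $s^2$ times this maximum. Use the second bound in (3) on the first term and the first bound on the second term. The even indices then contribute at most $16\eta^2d'^2a(u)$ in all. Finally, $17\eta^2d'^2=17/144<1/8$. ∎

**Lemma 3.** Let $f_j=u_j-\tau_j^{-1}u_{j+1}$ for $1\le j\le n$. Then $\lambda\|u\|^2\le144^2d'^3p\,\|f\|^2$.

*Proof.* We have
$$u_j=\sum_{t=j}^n(\tau_j\cdots\tau_{t-1})^{-1}f_t,\qquad \tau_j^{-1}\le e^{-w_j}\le1 .$$
Let $x=\max_ix_i$, so that $\lambda\le d'x$. If $x\le n^{-2}$, the bound $\|u\|\le n\|f\|$ suffices.

Suppose that any $q$ consecutive $w_j$ have sum at least $\gamma\in(0,1]$. The kernel above is then at most $e^{-\gamma\lfloor(t-j)/q\rfloor}$, and Young's inequality gives
$$\|u\|\le\frac{q}{1-e^{-\gamma}}\|f\|\le\frac{2q}\gamma\|f\|.$$
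If $n^{-2}<x\le p^{-2}$, Lemma 1 allows $q=2p$ and $\gamma=\frac25\eta\sqrt{px}$. If $x>p^{-2}$, it allows $q=2$ and $\gamma=\frac13\eta\sqrt{x/p}$. In both cases $\|u\|\le12\eta^{-1}\sqrt{p/x}\,\|f\|$, which proves the claim. ∎

**Theorem 1.** Let $A$ be the model matrix, with any constants $0<l_i\le l_d=1$. Graded HSSOR with period $p$ satisfies
$$\operatorname{cond}(B^{-1}A)\le C_0(d-1)^3p,$$
where $C_0$ is an absolute constant. In particular, one shift per plane gives $\operatorname{cond}(B^{-1}A)=O(\log n)$ for fixed $d$.

*Proof.* Put $e_j=u_j-\frac j{j+1}u_{j+1}$ and $a_0(u)=a(u)-\lambda\|u\|^2$. Comparing coefficients shows that $a_0(u)=\sum_j\frac{j+1}je_j^2$. Hence $\|e\|^2\le a_0(u)\le2\|e\|^2$.

Since $f_j-e_j=\frac j{j+1}w_ju_{j+1}$, Lemma 2 gives $\|f-e\|^2\le a(u)/8$. Therefore
$$b(u)\le\tfrac{12}5\|f\|^2\le\tfrac{12}5(1+8^{-1/2})^2a(u)\le5a(u).$$
In the other direction, $a_0(u)\le4\|f\|^2+a(u)/2$. By Lemma 3,
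$$a(u)\le8\|f\|^2+2\lambda\|u\|^2\le(8+2\cdot144^2d'^3p)\,b(u).$$
Both estimates hold for every sine vector, and the theorem follows. ∎

### 3.2 Optimality among rational pivots

The next lemma says that an odd rational function of degree $M$ can be spread over only about $M$ scales. Its proof adapts Newman's argument for the approximation of $|x|$ [16].

**Lemma 4.** Let $g$ be a real odd rational function of degree at most $M$, where $M\ge1$. Let $s_1,\dots,s_J>0$ satisfy $s_{\nu+1}\ge\sqrt2\,s_\nu$, and suppose that none of them is a pole. Then, with an absolute constant $C$,
$$\sum_\nu|g(s_\nu)|\le C\sqrt M\Big(\sum_\nu g(s_\nu)^2\Big)^{1/2}.$$

*Proof.* It suffices to prove $\sum|g(s_\nu)|\le C(M+\sum g(s_\nu)^2)$, since we may then replace $g$ by $tg$ and optimize over $t>0$.

Let $\iota=\sqrt{-1}$, $\zeta=1+\iota$ and $\Phi(y)=\log|(\zeta+y)/(\zeta-y)|$. On the real line $\Phi$ is smooth, with $\Phi(0)=0$ and $\Phi'(0)=1$. Hence $|y|\le|\Phi(y)|+Cy^2$ for all real $y$.

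We may assume $g\ne0$. Write $g=g_1/g_2$ in lowest terms, so that one polynomial is even and the other is odd. With $T=\zeta g_2-g_1$,
$$\Phi(g(s))=\log\Big|\frac{T(-s)}{T(s)}\Big|=\sum_z\log\Big|\frac{s+z}{s-z}\Big|,$$
where $z$ runs over the at most $M$ zeros of $T$. A zero at the origin contributes nothing.

For each other zero, discard the points with $|z|/2<s_\nu<2|z|$. This removes at most $4M$ points, and at these we use $|y|\le1+y^2$. At a remaining point, the term belonging to $z$ has modulus at most $3\min\{s_\nu/|z|,|z|/s_\nu\}$. The sum of these bounds over the remaining points is at most $C$ for each $z$. ∎

**Theorem 2.** Let $A$ be isotropic, and let $B$ be a plane factorization whose pivots are diagonal in the sine basis. Fix $x_2,\dots,x_{d-1}$, if present, at the smallest eigenvalue of $K$. Suppose that $\tau_j$ is then a real rational function of $x_1$ of degree at most $m_j$, where $m_j\ge1$. With $\bar m=n^{-1}\sum_jm_j$,
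$$\operatorname{cond}(B^{-1}A)\ge c\,\frac{\log n}{\bar m}.$$

*Proof.* Let $\alpha A\le B\le\beta A$ with the best constants, and put $\kappa=\beta/\alpha$. We may assume that $n$ is large and that $\kappa\le\log n$.

*Normalization.* Consider the lowest sine vector, and note that $b-a$ is a diagonal form. If $\alpha>2$, testing with unit vectors shows that its diagonal entries are at least $2(\alpha-1)\ge\alpha$. Then $b(u)\ge\alpha\|u\|^2$, which forces $\kappa\ge cn^2$. Hence $\alpha\le2$.

For $u^\pm=(1,\pm1,0,\dots,0)$ we have $b(u^-)=b(u^+)+4\ge4$ and $a(u^-)\le8$. Hence $\beta\ge1/2$. Altogether,
$$(2\log n)^{-1}\le\alpha\le2,\qquad\beta\le2\log n .$$

Now let $x_1=x\in[n^{-1},n^{-1/2}]$ be an eigenvalue of $K$, with the other $x_i$ fixed as stated. Then $x\le\lambda\le2x$. Put $v_j=(\tau_j-1)/(\tau_j+1)$.

*An upper bound for $v$.* Testing (1) with $u=(1,\dots,1)$ gives
$$4\sum_{j<n}v_j^2\le\sum_{j<n}\frac{(\tau_j-1)^2}{\tau_j}\le\beta(2+\lambda n)\le4\beta xn. \tag{4}$$

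*A lower bound for $v$.* Let $y_1=1$, $y_{j+1}=\tau_jy_j$ and $Y_t=\sum_{j\le t}y_j^2$. If $\chi_{n+1}=0$, then
$$b(\chi y)=\sum_{j=1}^ny_jy_{j+1}(\chi_j-\chi_{j+1})^2 .$$
Put $q=\lceil2/\sqrt{\alpha x}\rceil\le3/\sqrt{\alpha x}$. For $t+q\le n$, take $\chi$ equal to $1$ up to $t$, linear from $t$ to $t+q$, and zero from $t+q$ on. Then $\alpha xY_t\le b(\chi y)\le q^{-2}Y_{t+q}$, so $Y_{t+q}\ge4Y_t$.

Consequently, for large $n$, some $i\le n$ satisfies
$$\log y_i\ge\Big\lfloor\frac{n-1}q\Big\rfloor\log2-\tfrac12\log n\ge\tfrac15n\sqrt{\alpha x}.$$
On the other hand, $\log\tau_j\le\tau_j-1\le2|v_j|+(\tau_j-1)^2/\tau_j$. By (4),
$$\log y_i\le2\sum_{j<n}|v_j|+4\beta xn .$$
Since $\beta x/\sqrt{\alpha x}\le\sqrt2\,n^{-1/4}\log n$, we obtain for large $n$
$$\sum_{j<n}|v_j|\ge\tfrac1{12}n\sqrt{\alpha x}. \tag{5}$$

*Summation over scales.* Take the numbers $s_\nu=2\sin(2^\nu\pi h/2)$, with $\nu\ge0$ and $2^\nu\le n$, whose squares lie in $[n^{-1},n^{-1/2}]$. These squares are eigenvalues of $K$. There are $J\ge c\log n$ of them, and $s_{\nu+1}\ge\sqrt2s_\nu$.

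The function $g_j(s)=v_j(s^2)/s$ is odd and rational of degree at most $3m_j$. By (5), Lemma 4, the Cauchy–Schwarz inequality and (4),
$$\tfrac1{12}Jn\sqrt\alpha\le\sum_{j<n}\sum_\nu|g_j(s_\nu)|\le C(n\bar m)^{1/2}(J\beta n)^{1/2}.$$
Thus $\kappa\ge cJ/\bar m$. ∎

Graded HSSOR belongs to this class, with $\bar m\le2(\bar k+1)/p$. For the isotropic problem its condition number therefore has exact order $p$.

## 4 Analysis of local factorizations

In this section $A$ is isotropic, and $F$ is a real nonsingular matrix of range at most $r$. Symbols introduced in Section 3 are no longer in use. Vectors are extended by zero to $\mathbb Z^d$, and $\nabla$ is the forward difference gradient. When $F$ is applied to a function on $\mathbb Z^d$, the function is first restricted to $\Omega$.

Put $\Gamma^2=\operatorname{cond}((F^TF)^{-1}A)$ and scale $F$ so that
$$\|Fu\|\le\|\nabla u\|\le\Gamma\|Fu\| \tag{6}$$
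for all $u$ supported in $\Omega$. Since $F$ is real, (6) also holds for complex $u$.

The idea of the proof is that $F$ acts like a real first order operator, and so nearly obeys the chain rule. If $v$ is real and $Fv$ vanishes on a region, then $Fe^{\iota tv}$ is small there, and (6) forces $\nabla v$ to be small there too. This is the geometric optics argument against ellipticity. We use it to produce a gradient that is close to a constant vector on a cube and close to zero outside, which is impossible. The chain rule needs a pointwise bound on $\nabla v$, and obtaining that bound accounts for the logarithm.

We use three standard facts.

- **Poincaré's inequality.** On a lattice box $U$ with sides at most $s$, for $q=1,2$,
$$\sum_U|y-\bar y|^q\le Cs^q\sum_{\text{edges in }U}|\nabla y|^q,$$
where $\bar y$ is the mean over $U$. It also holds on $\{s/2\le|b|\le4s\}$ when $d\ge2$ and $s\ge2$. Indeed, this annulus is a union of $2d$ boxes, and boxes belonging to different axes share a fixed fraction of their points.
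- **The maximal theorem** [19]. Taking the supremum of averages over centred cubes is a bounded operation on $\ell^2(\mathbb Z^d)$.
- **McShane's theorem** [15]. A real Lipschitz function on a subset of a metric space extends to the whole space with the same constant.

### 4.1 Cells and a discrete chain rule

Divide $\mathbb Z^d$ into the cells $Q_b=rb+\{0,\dots,r-1\}^d$, $b\in\mathbb Z^d$. We identify a set of indices $b$ with the union of its cells, and write $U_k(b)=\{b':|b'-b|\le k\}$.

Let $[z]_b$ be the root mean square of $z$ on $Q_b$. From now on, the norm of a grid function is $\|z\|=(\sum_b[z]_b^2)^{1/2}$, which does not affect (6). Sequences indexed by $b$ carry the ordinary $\ell^2$ norm. Define
$$c_b(z)=\frac1r\operatorname*{mean}_{Q_b}z,\qquad D_b(z)=\max_{b'\in U_4(b)}[\nabla z]_{b'} .$$
Then $\|D(z)\|\le C\|\nabla z\|$. Poincaré's inequality gives, for $b',b''\in U_4(b)$,
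$$[z-rc_{b'}(z)]_{b''}\le CrD_b(z),\qquad|c_{b'}(z)-c_b(z)|\le CD_b(z). \tag{7}$$

The parameters of the proof are
$$\mu=\frac nr,\qquad J=\Big\lfloor\frac{\log_2\mu}{2d(2d+22)}\Big\rfloor,\qquad\ell=2^{(2d+20)J},\qquad R=2^{J+3}\ell .$$
In Lemmas 5–10 we assume that $\mu$ exceeds a constant depending on $d$, and that $\Gamma\le J$. In particular,
$$4^J\le R\le\mu^{1/(2d)}\le\mu^{1/4}.$$

We first find a region in which the row sums of $F$ are negligible.

**Lemma 5.** There is a cube of cells in the central half of $\Omega$, which after a shift of the origin is $\mathcal C=\{|b|\le2R\}$, such that the numbers $V_b=r[F\mathbf 1]_b$, $b\in\mathcal C$, satisfy $\|V\|\le C\mu^{-3/4}$. Moreover, for $b\in\mathcal C$ and every $z$,
$$[Fz]_b\le C\max_{b'\in U_2(b)}[\nabla z]_{b'}+V_b|c_b(z)|. \tag{8}$$

*Proof.* Take a cutoff supported in $\Omega$, equal to $1$ on $[n/8,7n/8]^d$, with gradient at most $C/n$. By (6), the sum of $r^2[F\mathbf 1]_b^2$ over the cells in $[n/4,3n/4]^d$ is at most $C\mu^{d-2}$. This region contains at least $c(\mu/R)^d$ disjoint cubes of the required size. On one of them the sum is at most $CR^d\mu^{-2}\le C\mu^{-3/2}$.

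For (8), let $\xi$ equal $1$ on $U_1(b)$ and vanish on and beyond the outermost layer of points of $U_2(b)$, with $|\nabla\xi|\le C/r$. Put $z'=\xi\,(z-rc_b(z))$. Since $F$ has range at most $r$,
$$Fz=Fz'+rc_b(z)F\mathbf 1\quad\text{on }Q_b .$$
Now use $[Fz']_b\le\|\nabla z'\|$ and Poincaré's inequality on $U_2(b)$. ∎

Let $\theta_b$ be the convolution of the indicator of $Q_b$ with $r^{-d}$ times the indicator of $Q_0$. These functions form a nonnegative partition of unity. Each $\theta_b$ is supported in $U_1(b)$ and has gradient at most $C/r$.

Given a grid function $z$ and complex sequences $\alpha,\beta$, write $c_b=c_b(z)$ and define the *glued function*
$$w=\sum_b\theta_bz_b,\qquad z_b=r\alpha_b+\beta_b(z-rc_b).$$
Its *defect* is
$$\delta_b=\max_{b'\in U_4(b)}\Big(|\alpha_{b'}-\alpha_b-\beta_b(c_{b'}-c_b)|+|\beta_{b'}-\beta_b|\,D_b(z)\Big).$$
The defect of an average of pairs $(\alpha,\beta)$ is at most the average of their defects.

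**Lemma 6.** For all $b$ we have $[\nabla w-\beta_b\nabla z]_b\le C\delta_b$. For $b\in\mathcal C$ we have
$$[Fw-\beta_bFz]_b\le C\delta_b+V_b|\alpha_b-\beta_bc_b| .$$

*Proof.* On $U_3(b)$ we have $w-z_b=\sum_{b'\in U_4(b)}\theta_{b'}(z_{b'}-z_b)$, where
$$z_{b'}-z_b=r\big(\alpha_{b'}-\alpha_b-\beta_b(c_{b'}-c_b)\big)+(\beta_{b'}-\beta_b)(z-rc_{b'}).$$
By (7), on every cell of $U_3(b)$ this difference has root mean square at most $Cr\delta_b$. Its gradient has root mean square at most $\delta_b$. The product rule therefore gives
$$\max_{b''\in U_2(b)}[\nabla(w-z_b)]_{b''}+|c_b(w-z_b)|\le C\delta_b .$$
Since $\nabla z_b=\beta_b\nabla z$, the first claim follows. For the second, apply (8) to $w-z_b$, use $V_b\le1$, and note that $Fz_b=\beta_bFz+r(\alpha_b-\beta_bc_b)F\mathbf 1$. ∎

### 4.2 A test function with bounded gradient

Let $S_0$ be the cube of cells $\{0,\dots,\ell-1\}^d$, and let $x_1$ be the first coordinate function on the grid. Define $f$ to equal $Fx_1$ on $S_0$ and zero elsewhere. By (8), $[f]_b\le C$. Since $F$ is square and nonsingular, we may set
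$$u=F^{-1}f,\qquad X=\|\nabla u\|+\ell^{d/2}.$$
By (6), $X\le C\Gamma\ell^{d/2}$.

**Lemma 7.** There is a real function $z$, supported in $\{|b|\le R/4+1\}$, with $\|\nabla z\|\le CX$ and $\|Fz-f\|\le CX/J$.

*Proof.* Write $c_b=c_b(u)$ and $D_b=D_b(u)$. Summing (7) along a row of at most $C\mu$ cells that leaves $\Omega$ gives $|c_b|\le C\mu^{1/2}X$.

For $k=1,\dots,J$, put
$$R_k=2^k\ell,\qquad\chi_k(b)=\min\{1,(2-|b|/R_k)_+\},\qquad T_k=\{R_k/2\le|b|\le4R_k\}.$$
Let $\bar c_k$ be the mean of $c_b$ over $T_k$, and consider the pair $\alpha^k=\chi_k(c-\bar c_k)$, $\beta^k=\chi_k$. We have
$$\alpha^k_{b'}-\alpha^k_b-\beta^k_b(c_{b'}-c_b)=(\chi_k(b')-\chi_k(b))(c_{b'}-\bar c_k).$$
Its defect $\delta^k$ therefore vanishes outside $T_k$, and on $T_k$ it is at most $CR_k^{-1}(|c_b-\bar c_k|+D_b)$. Poincaré's inequality on $T_k$ and (7) give $\|\delta^k\|^2\le C\sum_{T_k}D_b^2$.

Let $(\alpha,\beta)$ be the average of the $J$ pairs, and let $z$ be the function glued from $u$ with this pair. Each cell lies in at most four annuli, so $\|\delta\|\le CX/J$. Also $0\le\beta\le1$, $\beta=1$ on $S_0$, and $|\alpha_b-\beta_bc_b|\le C\mu^{1/2}X$. Lemma 6 now yields $\|\nabla z\|\le CX$ and
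$$\|Fz-f\|\le CX/J+C\mu^{-1/4}X\le CX/J .$$
The support is as claimed, because $2R_J=R/4$. ∎

The next step is a Lipschitz truncation in the manner of Acerbi and Fusco [1], averaged over the truncation level as in Lewis [14].

**Lemma 8.** There is a real function $v$, supported in $\{|b|\le R/2+1\}$, such that $[\nabla v]_b\le C4^J$ for all $b$ and $\|Fv-f\|\le CX/J$.

*Proof.* Take $z$ from Lemma 7, and now write $c_b=c_b(z)$ and $D_b=D_b(z)$. Let $M_b$ be the supremum over $k\ge0$ of the mean of $D$ on $U_k(b)$. Then
$$D_b\le M_b,\qquad\|M\|\le CX,\qquad M_{b'}\le9^dM_b\quad(b'\in U_4(b)).$$
We also have the pointwise inequality (compare [10])
$$|c_b-c_{b'}|\le C|b-b'|(M_b+M_{b'}). \tag{9}$$
To see this, apply Poincaré's inequality with $q=1$ to cubes of doubling radii. The mean of $c$ on $U_k(b)$ then differs from $c_b$ by at most $CkM_b$. For $k=|b-b'|$, the means on $U_k(b')\subset U_{2k}(b)$ differ by at most $CkM_b$ as well, and (9) follows.

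If $|b|\ge R/2$, a cube centred at $b$ that meets the support of $D$ has radius at least $R/5$. For such $b$,
$$M_b\le CR^{-d/2}X\le CJ2^{-J}\le1 .$$

For $j=J+1,\dots,2J$, let $E_j=\{b:M_b\le2^j\}$. By (9), the restriction of $c$ to $E_j$ extends to a $C2^j$-Lipschitz sequence $\alpha^j$. Let $\beta^j$ be the indicator of $E_j$. For $|b|\ge R/2$ we have $\alpha^j_b=c_b=0$, and hence $|\alpha^j_b|\le C4^JR$ everywhere.

The defect $\delta^j_b$ of this pair vanishes if $U_4(b)\subset E_j$. Otherwise $2^j<9^dM_b$, and we claim that $\delta^j_b\le C2^j$.

- If $U_4(b)$ misses $E_j$, then $\beta^j$ vanishes there, and the Lipschitz bound suffices.
- If $U_4(b)$ meets $E_j$, then $D_b\le9^d2^j$, and every term in the defect is at most $C2^j$.

Let $(\alpha,\beta)$ be the average of these $J$ pairs, and let $v$ be the function glued from $z$. It has the stated support. Summing the geometric series in $j$ gives
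$$\delta_b\le C\min\{M_b/J,\ 4^J\}.$$
If $\beta_b>0$, then $[\nabla z]_b\le M_b\le4^J$. Lemma 6 therefore gives $[\nabla v]_b\le C4^J$. It also gives
$$\|Fv-\beta Fz\|\le CX/J+C\mu^{-3/4}4^JR\le CX/J .$$
Finally, $\beta_b<1$ requires $M_b>2^J$, which holds for at most $C4^{-J}X^2$ cells. Hence $\|(1-\beta)f\|\le C2^{-J}X$. Combining these estimates with $\|Fz-f\|\le CX/J$ proves the lemma. ∎

### 4.3 The lower bound

Let $E$ be the vector field equal to the first unit vector on $S_0$ and to zero elsewhere.

**Lemma 9.** The function $v$ of Lemma 8 satisfies $\|\nabla v-E\|\le C\Gamma X/J$.

*Proof.* Let $(S,y)$ be either of the pairs
$$(S_0,\ v-x_1),\qquad(\{|b|\le R\}\setminus S_0,\ v).$$
In both cases $y$ is real and $D_b(y)\le C4^J$ for all $b$. On $S$ we have
$$Fy=Fv-f,\qquad\nabla y=\nabla v-E,\qquad|c_b(y)|\le C4^JR .$$
Put $t=R^{-1/4}$, and let $w$ be glued from $y$ with
$$\beta_b=\mathbf 1_S(b)\,e^{\iota tc_b(y)},\qquad\alpha_b=\frac{\beta_b}{\iota t}.$$

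If $U_4(b)\subset S$, Taylor's formula and (7) give $\delta_b\le Ct16^J$. There are at most $CR^{d-1}$ cells for which $U_4(b)$ meets both $S$ and its complement, and for these $\delta_b\le C(t^{-1}+4^J)$. At all other cells $\delta_b=0$. By the choice of $\ell$ and $R$,
$$\|\delta\|\le C16^JR^{d/2-1/4}\le C2^{-J}\ell^{d/2}\le CX/J .$$
Both $w$ and $Fw$ are supported in $\mathcal C$. Lemmas 6 and 8 give
$$\|Fw\|\le\|Fv-f\|+C\|\delta\|+C\mu^{-3/4}(t^{-1}+4^JR)\le CX/J .$$
Because $y$ is real, $|\beta_b|=1$ on $S$. By Lemma 6 and (6),
$$\|\mathbf 1_S\nabla y\|\le\|\nabla w\|+C\|\delta\|\le C\Gamma X/J .$$
The two sets $S$ cover the support of $\nabla v-E$. ∎

**Lemma 10.** Every real function $v$ on $\mathbb Z^d$ satisfies $\|\nabla v-E\|^2\ge\ell^d/32$.

*Proof.* The grid points of $S_0$ form the cube $\{0,\dots,s-1\}^d$, where $s=\ell r$ is divisible by $4$. Fix the coordinates $x_3,\dots,x_d$, if present, in this range. For each integer $k\in[s/4,s/2)$, consider the square loop in the $(x_1,x_2)$-plane with corners $(s/2\pm k,\ s\pm k)$.

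Its lower side lies in $S_0$, and its upper side lies outside. The circulation of $E$ around it is thus $2k$, while that of $\nabla v$ is zero. The loop has $8k$ edges, so the squares of $\nabla v-E$ on these edges sum to at least $(2k)^2/(8k)\ge s/8$.

There are $s^{d-1}/4$ such loops, and they have no common edges. Summing over them and dividing by $r^d$ gives the claim. ∎

**Theorem 3.** Let $d\ge2$, let $A$ be the isotropic Dirichlet matrix, and let $1\le r\le n$. Every real nonsingular $N\times N$ matrix $F$ of range at most $r$ satisfies
$$\operatorname{cond}\big((F^TF)^{-1}A\big)\ge c_d\log^2(n/r),$$
where $c_d>0$ depends only on $d$.

*Proof.* If $\mu=n/r$ is bounded in terms of $d$, the claim follows from $\Gamma\ge1$. For large $\mu$ we have $J\ge c\log\mu$, so we may also assume that $\Gamma\le J$.

Take $v$ from Lemma 8. By (6),
$$\|\nabla(u-v)\|\le\Gamma\|f-Fv\|\le C\Gamma X/J .$$
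Since $\|E\|=\ell^{d/2}$, it follows that
$$X\le\|\nabla v-E\|+2\ell^{d/2}+C\Gamma X/J .$$
Lemma 10 bounds $\ell^{d/2}$ by $C\|\nabla v-E\|$, and Lemma 9 then gives $X\le C\Gamma X/J$. As $X>0$, we conclude that $\Gamma\ge cJ$. ∎

## 5 Comparison of the preconditioners

In any ordering, fill of level $k$ joins points at graph distance at most $k+1$. A positive definite factorization $\tilde L\tilde D\tilde L^T$ on this pattern equals $F^TF$ with $F=\tilde D^{1/2}\tilde L^T$, and $F$ has range at most $k+1$.

**Corollary 1.** Let $A$ be isotropic, $d\ge2$ and $k<n$. Every real positive definite incomplete Cholesky preconditioner on the level $k$ pattern, with any ordering and any entries, has condition number at least
$$c_d\log^2\frac{n}{k+1}.$$
It is therefore unbounded if $k=o(n)$. If $k\le n^{1-\varepsilon}$ with fixed $\varepsilon>0$, it exceeds the condition number of graded HSSOR with one shift per plane by a factor of at least $c_{d,\varepsilon}\log n$ for large $n$.

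*Proof.* Combine Theorems 1 and 3. ∎

The corollary covers point SSOR with arbitrary relaxation factors, modified and relaxed factorizations, and optimized or learned entries. Theorem 3 also covers block SSOR with blocks of diameter less than $r$, by taking $F=P^{-1/2}(P+L^T)$ for that block partition. By spectral equivalence, Theorem 3 extends to variable coefficients lying between two positive constants, with $c_d$ divided by their ratio.

The table collects the orders for the isotropic problem in fixed dimension.

| Preconditioner | Condition number | Source |
|---|---|---|
| HSSOR | $n^2$ (periodic Fourier estimate) | [12] |
| Relaxed SSOR, modified ILU | $O(n)$ | [3, 9] |
| Modified tangential filtering | $O(n^{2/3})$ (Fourier estimate) | [17] |
| Any real square factor of range $r$ | $\Omega(\log^2(n/r))$ | Theorem 3 |
| Graded HSSOR, one shift per plane | $\Theta(\log n)$ | Theorems 1, 2 |
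| Graded HSSOR, period $p$ | $\Theta(p)$ | Theorems 1, 2 |

Three hypotheses of Theorem 3 cannot be dropped.

- **Dimension.** For $d=1$, the exact Cholesky factor is bidiagonal.
- **Squareness.** The rectangular matrix $\nabla$ is local and satisfies $\nabla^T\nabla=A$.
- **Locality.** Lee, Peng and Spielman [13] prove that spectrally equivalent triangular factors with $O(N)$ entries exist. Theorem 3 shows that on the grid every such factor must couple points a fixed fraction of the domain apart.

These comparisons are asymptotic. The constants have not been optimized, and we report no numerical experiments.

## 6 Conclusion

For the constant coefficient model problem, varying the shifts from plane to plane reduces the condition number of a single hierarchical sweep to $O(\log n)$. In fixed dimension, conjugate gradients then reduce the energy error by a factor $\varepsilon$ in $O(N\sqrt{\log N}\,\log(1/\varepsilon))$ operations, without coarse grids or stored factors. For the isotropic problem, no incomplete Cholesky factorization with a bounded level of fill has a condition number of that order.

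We have not determined whether the exponent $2$ in Theorem 3 is sharp. It also remains open whether Theorem 2 extends to pivots built from line solves that do not commute with the difference matrices.
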